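# A Short Proof of Optimal Mean Estimation in Very High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Lee and Valiant on estimating the mean of a distribution with unknown covariance $\Sigma$. They showed that discarding the samples farthest from a preliminary estimate, and averaging the rest, gives error $(1+o(1))\sqrt{\mathrm{Tr}(\Sigma)/n}$ with probability $1-\delta$, provided that $n$ is large enough and the effective dimension is $\omega(\log^2\frac1\delta)$. We give a short, self-contained proof under the same numerical hypotheses. After conditioning on the discarded samples, the retained ones are bounded and i.i.d. A telescoping inequality then bounds the norm of their sum by a scalar sum, which a single exponential moment controls. The only outside tools are textbook inequalities: Markov, Cauchy–Schwarz and the Chernoff bound for a binomial. We also correct the divisor in the printed form of the estimator.

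**Keywords and phrases** Mean estimation, trimmed mean, effective dimension

## 1 Introduction

How accurately can $n$ samples locate the mean of a distribution on $\mathbb R^d$, if we know only that its covariance $\Sigma$ exists? The sample mean has root mean square error $\sqrt{\mathrm{Tr}(\Sigma)/n}$, but heavy tails can make it far worse at a small failure probability $\delta$. Lee and Valiant [10] showed that a simple trimmed mean recovers this error with high probability, and with leading constant 1, when the *effective dimension* $d_{\rm eff}=\mathrm{Tr}(\Sigma)/\lambda_{\max}(\Sigma)$ is large. They also showed that the constant cannot be improved, even for Gaussians.

Their estimator has three short steps, but its analysis is long. This paper gives an analysis closer in size to the algorithm.

### 1.1 The Model and Main Result

We observe i.i.d. samples $x_1,\dots,x_n$ from a distribution $D$ on $\mathbb R^d$ with mean $\mu$ and finite covariance $\Sigma\neq0$, both unknown. Norms are Euclidean and logarithms are natural. The estimator is written out as Estimator 1 in Section 3. We prove the main theorem of [10], with its $O(\gamma)$ term made explicit.

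▶ **Theorem 1** ([10, Theorem 1]). *Let $\delta\in(0,0.01]$ and $\gamma\in(0,0.5]$, and suppose that*

$$n\ge\frac{710000}{\gamma^{6.5}}\log^3\frac{20}{\delta}\qquad\text{and}\qquad d_{\rm eff}\ge\frac{16000}{\gamma^{7}}\log^2\frac{20}{\delta}.$$

*Then the output $\hat\mu$ of Estimator 1 satisfies*

$$\mathbb P\left(\|\hat\mu-\mu\|\ge(1+7\gamma)\sqrt{\frac{\mathrm{Tr}(\Sigma)}{n}}\right)\le\delta.$$

*The same bound holds for the plain average of the samples that the estimator retains.*

Two points about the printed algorithm need comment.

**The divisor.** The estimator spends a $\gamma$ fraction of the data on a preliminary estimate and trims the other $m\approx(1-\gamma)n$ samples. The proof in [10] analyzes an average over these $m$ samples, and so do we. The pseudocode there divides by $n$ instead. Section 6 shows that this must be read as a misprint: with divisor $n$, the theorem holds if the constant in $O(\gamma)$ may depend on $\delta$, and is false otherwise.

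**Ties.** The pseudocode leaves the tie-breaking rule arbitrary, and the proof in [10] assumes that no ties occur. We allow $D$ to have atoms and break ties at random. By exchangeability, breaking them by index gives the same output distribution. Neither proof treats ties broken by an adversary who sees all the data.

### 1.2 Our Approach: Condition, Then Telescope

The proof in [10] has three substantial parts. We remove one and replace the other two.

**The trimming radius depends on the data.** Lee and Valiant take a union bound over a mesh of fixed radii, and then control the samples between consecutive radii. We instead condition on the discarded samples. The retained samples are then exactly i.i.d., so one application of a tail bound suffices.

**The tail bound needs leading constant 1.** Their vector Bernstein inequality [10, Theorem 3] is proved by averaging truncated Chernoff bounds over Gaussian directions and optimizing several parameters. We instead follow the partial sums of vectors $Y_i$ with a walk $v_i$ that is pulled back into the unit ball after each step. Expanding a square gives, for every sequence,

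$$\Big\|\sum_iY_i\Big\|\le\frac12+\frac12\sum_i\|Y_i\|^2+\sum_i\langle v_{i-1},Y_i\rangle.$$

Scale so that $\sum_i\mathbb E\|Y_i\|^2=1$. The first two terms then have total expectation 1, which is the sharp constant. The last term sees each $Y_i$ in just one direction, chosen beforehand, so its fluctuations are governed by $\lambda_{\max}$ rather than the trace.

**The preliminary estimate needs a dimension-free error bound.** Their argument integrates a binomial tail bound in each coordinate and applies a shifted Markov inequality. We use one count of the blocks whose means are far from $\mu$.

## 2 Related Work

Sharp constants for one-dimensional mean estimation were obtained by Catoni [4] and, for unknown variance, by Lee and Valiant [9]. In $\mathbb R^d$, Lugosi and Mendelson [11] attained the sub-Gaussian rate up to a constant factor, and Hopkins [7] did so in polynomial time. Gupta, Hopkins and Price [5] study the constant in the $\log\frac1\delta$ term of the error.

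We know of no proof of Theorem 1 other than that of [10]. One could shorten that proof by quoting another tail bound, such as Bousquet's form of Talagrand's inequality [3]. Norm bounds involving both the trace and the largest eigenvalue are also given by Gupta, Lee and Price [6] and by Janz [8]. Such a substitution moves the work into the quoted theorem, and it leaves the mesh and the median analysis in place. We use none of these results.

Each of our ingredients has precedents.

- Treating a trimmed mean as a conditionally i.i.d. average, with a quantile transform to handle atoms, is the main device of Oliveira, Orenstein and Rico [13] in one dimension. We apply it to distances from the preliminary estimate.
- The telescoping inequality is Zinkevich's regret bound for online gradient descent [15]. We take from Rakhlin and Sridharan [14] the idea of using it to reduce vector tail bounds to scalar ones.
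- Analyzing a median through a ball that contains most block means is standard; see Minsker [12]. Related arguments for the coordinate-wise median appear in [1, 2].
- The estimates of the trimmed mass, the trimming radius and the bias in Section 3 follow [10].

Our contribution is to show that these elementary arguments together give Theorem 1 with its sharp constant.

## 3 The Estimator

Write $L=\log\frac{20}{\delta}$ and $T=\mathrm{Tr}(\Sigma)$.

> **Estimator 1** (Lee and Valiant [10]).
>
> Inputs: samples $x_1,\dots,x_n$ and parameters $\delta,\gamma$.
>
> 1. Set aside $\lfloor\gamma n\rfloor$ samples. From them, form $k=\lceil3\log\frac1\delta\rceil$ disjoint blocks of size $b=\lfloor\gamma n/k\rfloor$. Let $\kappa$ be the coordinate-wise median of the block means.
> 2. Let $t=\lceil2000L^2/\gamma^5\rceil$. Of the other $m=n-\lfloor\gamma n\rfloor$ samples, discard the $t$ farthest from $\kappa$. Let $K$ index the $m-t$ retained samples.
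> 3. Output $\hat\mu=\kappa+\frac1m\sum_{i\in K}(x_i-\kappa)$.

We use only that $L\le k\le3L$, so Step 1 may also be run with confidence $\delta/4$, as in the proof in [10].

The analysis needs two lemmas, proved in Sections 4 and 5.

▶ **Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent copies of a random vector $Y$, and let $0<r\le R$. Suppose that $\|Y\|\le r$ almost surely, that $N\,\mathbb E\|Y\|^2\le R^2$, and that $N\,\mathbb E\langle v,Y\rangle^2\le r^2$ for all unit vectors $v$. Then for every $L\ge1$, with probability at least $1-e^{-L}$,*

$$\Big\|\sum_{i=1}^NY_i\Big\|\le R+N\|\mathbb EY\|+4rL.$$

▶ **Lemma 3.** *Let $z_1,\dots,z_k$ be independent random vectors with $\mathbb E\|z_j\|^2\le s^2$. With probability at least $1-e^{-k}$, their coordinate-wise median has norm at most $60s$.*

**Proof of Theorem 1.** The estimator commutes with translations, so assume $\mu=0$. Since $m\ge n/2$ and $t\le2001L^2/\gamma^5$, the hypotheses give

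$$t\ge\frac{144L^2}{\gamma^2},\qquad d_{\rm eff}\ge\frac{4t}{\gamma^2},\qquad m\ge\frac{150\,t\sqrt L}{\gamma^{3/2}}.\tag{1}$$

In particular, $\gamma n\ge150^2L$ and $t/m\le\gamma/150$.

*The center.* Each block mean has expected squared norm $T/b\le6LT/(\gamma n)$. By Lemma 3, except with probability $e^{-L}$,

$$\|\kappa\|\le150\sqrt{\frac{LT}{\gamma n}}\le\sqrt T.\tag{2}$$

Fix such a $\kappa$. The other $m$ samples are independent of it.

*Conditioning on the discarded samples.* For $X\sim D$, put $\Delta=\|X-\kappa\|$. Define the *rank* of $X$ as

$$U=G(\Delta)+Wg(\Delta),\qquad\text{where }G(a)=\mathbb P(\Delta>a),\quad g(a)=\mathbb P(\Delta=a),$$

and $W$ is an independent uniform variable on $[0,1]$. This is the usual randomized probability integral transform, so $U$ is uniform on $[0,1]$. Give each of the $m$ samples a rank $U_i$ in this way. Farther samples have smaller ranks, and Step 2 discards the $t$ samples of smallest rank, with the $W_i$ breaking ties.

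Let $q$ be the $t$-th smallest rank. By the Chernoff bound,

$$\mathbb P\Big(q\notin\Big[\frac t{2m},\frac{2t}m\Big]\Big)\le\mathbb P\big(\mathrm{Bin}(m,\tfrac t{2m})\ge t\big)+\mathbb P\big(\mathrm{Bin}(m,\tfrac{2t}m)<t\big)\le2e^{-t/6}\le2e^{-L}.$$

Condition on the indices and ranks of the discarded samples, and suppose that $q$ lies in this interval. The conditioning constrains each retained sample separately, through the requirement $U_i>q$. Hence the $N=m-t$ retained samples are independent copies of a vector $Y$ distributed as $X$ given $U>q$.

*Applying the tail bound.* We check the hypotheses of Lemma 2 with

$$r=3\sqrt{mT/t},\qquad R=(1+\gamma)\sqrt{mT}.$$

By (1), $4rL\le\gamma\sqrt{mT}$, and so $r\le R$. Also $q\le\gamma/75$, and so $\frac1{1-q}\le1+\frac\gamma2$.

- **Radius.** By (2), $\mathbb E\Delta^2=T+\|\kappa\|^2\le2T$. Markov's inequality gives $a^2(G(a)+g(a))\le2T$ for all $a\ge0$, so $U\Delta^2\le2T$. When $U>q\ge\frac t{2m}$, it follows that $\Delta\le2\sqrt{mT/t}$. Thus $\|Y\|\le\sqrt T+2\sqrt{mT/t}\le r$.

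- **Second moments.** We have $\mathbb E\,YY^\top\preceq\Sigma/(1-q)$. Hence $N\,\mathbb E\|Y\|^2\le R^2$, and $N\,\mathbb E\langle v,Y\rangle^2\le2mT/d_{\rm eff}\le r^2$ for all unit $v$.

- **Bias.** Since $\mathbb EX=0$, we have $(1-q)\,\mathbb EY=-\mathbb E[X\mathbf 1_{U\le q}]$. Cauchy–Schwarz in the direction of this vector bounds its norm by $\sqrt{q\,\lambda_{\max}(\Sigma)}$. Thus, by (1),
$$N\|\mathbb EY\|\le\tfrac54\sqrt{2t/d_{\rm eff}}\,\sqrt{mT}\le\gamma\sqrt{mT}.$$

Lemma 2 now shows that, except with probability $e^{-L}$, the sum $S=\sum_{i\in K}x_i$ satisfies

$$\|S\|\le(1+3\gamma)\sqrt{mT}.\tag{3}$$

*Conclusion.* The output is $\hat\mu=(S+t\kappa)/m$, and (1) and (2) give $\frac tm\|\kappa\|\le\gamma\sqrt{T/n}$. Since $(1-\gamma)n\le m\le n$ and $\gamma\le\frac12$,

$$\|\hat\mu\|\le(1+4\gamma)\sqrt{T/m}<(1+4\gamma)(1+\gamma)\sqrt{T/n}\le(1+7\gamma)\sqrt{T/n}.$$

The plain average $S/(m-t)$ also has norm at most $(1+4\gamma)\sqrt{T/m}$, by (3) and $t/m\le\gamma/150$. The failure probabilities add up to $4e^{-L}=\delta/5$. ◀

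The proof uses $t$, $n$ and $d_{\rm eff}$ only through (1). With the smaller choice $t=\lceil144L^2/\gamma^2\rceil$, the same conclusion therefore holds under the weaker hypotheses $d_{\rm eff}\ge580L^2/\gamma^4$ and $n\ge43500L^{2.5}/\gamma^{3.5}$.

## 4 Vector Concentration by Telescoping

This section proves the tail bound. The first half of the proof is deterministic, and the second half is the usual scalar exponential moment argument.

**Proof of Lemma 2.** Rescale so that $R=1$, and hence $r\le1$. Let $v_0=0$, and let $v_i$ be the point of the closed unit ball nearest to $v_{i-1}+Y_i$. Put

$$\xi_i=\langle v_{i-1},Y_i\rangle+\tfrac12\|Y_i\|^2.$$

Projecting onto the ball does not increase the distance to any unit vector $u$, so

$$\|v_i-u\|^2\le\|v_{i-1}+Y_i-u\|^2=\|v_{i-1}-u\|^2-2\langle u,Y_i\rangle+2\xi_i.$$

Sum over $i$, use $\|v_0-u\|=1$, and maximize over $u$. This gives

$$\Big\|\sum_iY_i\Big\|\le\frac12+\sum_i\xi_i.\tag{4}$$

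Let $\mathbb E_i$ denote expectation given $Y_1,\dots,Y_{i-1}$, which determine $v_{i-1}$. With $c=\frac12+N\|\mathbb EY\|$, the hypotheses give

$$|\xi_i|\le2r,\qquad\mathbb E_i\xi_i\le\frac cN,\qquad\mathbb E_i\xi_i^2\le2\,\mathbb E_i\langle v_{i-1},Y_i\rangle^2+\frac{r^2}2\,\mathbb E\|Y\|^2\le\frac{4r^2}N.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_i\,e^{\xi_i/(2r)}\le1+\frac1N\Big(\frac c{2r}+1\Big),\qquad\text{and therefore}\qquad\mathbb E\,e^{\sum_i\xi_i/(2r)}\le e^{c/(2r)+1}.$$

By Markov's inequality, $\sum_i\xi_i\le c+4rL$ except with probability $e^{1-2L}\le e^{-L}$. Substituting into (4) proves the lemma. ◀

## 5 Analysis of the Coordinate-wise Median

To avoid a dependence on $d$, we choose one set of good blocks and use it for every coordinate.

**Proof of Lemma 3.** Let $\kappa$ be the coordinate-wise median. Call $j$ *good* if $\|z_j\|\le30s$, and *bad* otherwise. By Markov's inequality, each index is bad with probability at most $1/900$. A union bound over subsets shows that the probability of having at least $k/4$ bad indices is at most $2^k900^{-k/4}\le e^{-k}$.

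Suppose that fewer than $k/4$ indices are bad. In each coordinate $\ell$, at least $k/2$ indices satisfy $|z_{j,\ell}|\ge|\kappa_\ell|$, because $\kappa_\ell$ is a median. At least $k/4$ of these are good, so $\frac k4\kappa_\ell^2\le\sum_{j\text{ good}}z_{j,\ell}^2$. Summing over $\ell$,

$$\frac k4\|\kappa\|^2\le\sum_{j\text{ good}}\|z_j\|^2\le900ks^2,$$

and hence $\|\kappa\|\le60s$. ◀

This completes the proof of Theorem 1.

## 6 The Divisor in Step 3

This section justifies the correction made in Section 1.1, and is not needed for Theorem 1. The formula printed in [10] is

$$\tilde\mu=\kappa+\frac1n\sum_{i\in K}(x_i-\kappa)=(1-\alpha)\hat\mu+\alpha\kappa,\qquad\alpha=\frac{n-m}n\in\Big[\frac\gamma2,\gamma\Big].$$

It leaves weight about $\gamma$ on the preliminary estimate, whose error can grow as $\delta$ decreases.

▶ **Proposition 4.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$,*

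$$\|\tilde\mu-\mu\|\le(1+O(\gamma L))\sqrt{T/n}.$$

*On the other hand, for all $\gamma,\delta,n$ as in Theorem 1, there is a distribution satisfying its hypotheses for which, with probability at least $0.49$,*

$$\|\tilde\mu-\mu\|\ge\Big(\tfrac18\sqrt{\gamma L}-5\Big)\sqrt{T/n}.$$

Fixing $\gamma$ and letting $\delta\to0$ shows that $\tilde\mu$ admits no error factor $1+C\gamma$ with $C$ an absolute constant.

**Proof.** For the upper bound, take $\mu=0$ and write $n\tilde\mu=(w+S)+t\kappa$, where $w=(n-m)\kappa$. In the proof of Lemma 2, prepend the fixed vector $w$ to the sequence $Y_1,\dots,Y_N$. Since the walk starts at $0$, the lemma's bound holds for $\|w+\sum_iY_i\|$ with one extra term, $\|w\|^2/(2R)$. By (2), this term is $O(\gamma L)\sqrt{nT}$. The other estimates in Section 3 are unchanged.

For the lower bound, let $D$ have $d$ independent Bernoulli coordinates with parameter $p=1/(8b)$. Then $T\le dp$ and $d_{\rm eff}=d$, and we take $d$ large enough for Theorem 1.

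A given coordinate of a block mean is nonzero with probability at most $1/8$. By Markov's inequality, a given coordinate of $\kappa$ is nonzero with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$, at least half the coordinates of $\kappa$ vanish. In that event,

$$\|\kappa-\mu\|^2\ge\frac{dp^2}2\ge\frac T{16b}\ge\frac{LT}{16\gamma n}.$$

The claim follows from $\|\tilde\mu-\mu\|\ge\frac\gamma2\|\kappa-\mu\|-\|\hat\mu-\mu\|$ and Theorem 1. ◀
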